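# Nonparametric Bayes inference on conditional independence without Glivenko–Cantelli conditions

Claude

*Autonomous unpublished manuscript*

## Summary

Conditional dependence can be assessed by fitting one nonparametric Bayes model to a joint density and computing an empirical conditional mutual information from each posterior draw. Kunihama and Dunson proved this procedure consistent under Kullback–Leibler support and four Glivenko–Cantelli conditions. We show that three of the four are redundant, and that the other can be weakened to a one-sided condition on the joint likelihood. This condition is also necessary when the margins are not overfitted, and it is automatic if the likelihood is raised to any power below one. For the ordinary posterior under a Dirichlet process mixture of normals with standard unbounded priors, consistency holds at every density with finite entropy and a finite logarithmic moment. It can fail at a bounded density having all logarithmic moments of order below one. We also give rates that are uniform over many hypotheses, with consequences for variable selection and credible intervals.

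*Some key words:* Dirichlet process; Fractional posterior; Mutual information; Posterior consistency; Variable selection.

## 1. Introduction

Whether a predictor $X$ carries information about a response $Y$ beyond that in covariates $Z$ is a basic statistical question. The conditional mutual information answers it with one number, which is zero exactly when $Y\perp X\mid Z$. Estimating this number is delicate because it involves the logarithms of four unknown densities.

Frequentist estimators are often based on nearest neighbours (Mesner & Shalizi, 2019). For the related problem of entropy estimation, Jiao et al. (2018) obtain rates for smooth densities, and Dębowski (2022) obtains consistent point estimates by universal coding. Bayesian assessments of dependence have used Dirichlet process mixtures (Filippi et al., 2016) and Pólya trees (Teymur & Filippi, 2020).

Kunihama & Dunson (2016) proposed averaging, over the observations, the log density ratio computed from a posterior draw. Their Theorem 1 gives consistency if the truth is in the Kullback–Leibler support of the prior and four classes of log density ratios are Glivenko–Cantelli. They verify these conditions for compactly supported normal mixtures, with the truth of the same form. Yiu et al. (2023) give a general limit theory for related corrected posteriors, also under empirical process conditions. Bariletto & Walker (2025, 2026) derive Hellinger consistency from posterior control of the likelihood ratio. Their second paper treats univariate normal location mixtures under Kullback–Leibler support. Hellinger consistency does not by itself control logarithms of marginal densities at the observed points.

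In this article, we show that a data processing inequality holds for empirical log likelihood ratios with high posterior probability. The errors in all margins are then controlled by the joint likelihood ratio, and no uniform law of large numbers is needed. Section 2 uses this to strengthen the theorem of Kunihama & Dunson and to obtain rates. Section 3 treats Dirichlet process mixtures for which the Glivenko–Cantelli condition is false, and removes the assumption of Kullback–Leibler support as well. Proofs are in the Appendix.

## 2. Inference on conditional independence

### 2.1. Conditional mutual information

Let $W$ have finitely many coordinates, each taking values in an arbitrary $\sigma$-finite measure space, and let $\xi$ be the product measure. Let $Y,X,Z$ be disjoint groups of coordinates. For a density $f$ of $W$ and a set $S$ of coordinates, $f_S$ denotes the marginal density, with $f_\emptyset=1$. We also identify margins by their arguments. Writing $Pg=\int g\,dP$, put

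$$
\psi_f=\log\frac{f(y,x,z)f(z)}{f(y,z)f(x,z)},\qquad \zeta(f,P)=P\psi_f .
$$

The data $w_1,\ldots,w_n$ are independent draws from $P_0$, which has density $f_0$. Their empirical measure is $P_n$, and $E_0$ denotes expectation over the data. The target is $\zeta_0=\zeta(f_0,P_0)$, assumed finite. The oracle estimate $\hat\zeta_n=\zeta(f_0,P_n)$ converges to $\zeta_0$ almost surely.

### 2.2. The empirical Bayes posterior

Let $\Pi$ be a prior on a set $\mathcal F$ of densities, with $(f,w)\mapsto f(w)$ measurable. Define

$$
L_S(f)=P_n\log\frac{f_S}{f_{0,S}},\qquad L(f)=P_n\log\frac f{f_0},\qquad R_n(f)=e^{nL(f)} .
$$

For a fixed $\lambda\in(0,1]$, let

$$
\Pi_n(A)=\frac1{I_n}\int_AR_n^\lambda\,d\Pi,\qquad I_n=\int R_n^\lambda\,d\Pi .
$$

The ordinary posterior has $\lambda=1$. Smaller values give fractional posteriors (Walker & Hjort, 2001; Bhattacharya et al., 2019). We say that a quantity $T_n$, depending on $f$ and the data, *vanishes* if $\Pi_n(|T_n|>\epsilon)\to0$ almost surely for every $\epsilon>0$. The consistency property of interest is

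$$
\zeta(f,P_n)-\zeta_0\ \text{ vanishes}.\tag{1}
$$

In place of a support condition we assume only that

$$
\liminf_{n\to\infty}n^{-1}\log I_n\ge0\quad\text{almost surely}.\tag{2}
$$

Kullback–Leibler support, meaning that $\Pi\{KL(f_0,f)<\epsilon\}>0$ for all $\epsilon>0$, implies (2). To see this, restrict $I_n$ to such a neighbourhood and apply Jensen's inequality and the strong law.

### 2.3. Theoretic support

Our starting point is a finite-sample bound that holds for every prior and every $f_0$.

**Lemma 1.** *For all $n\ge1$ and $t>0$,*

$$
E_0\big[I_n\,\Pi_n\{|\zeta(f,P_n)-\hat\zeta_n|>L(f)+3t\}\big]\le6e^{-\lambda nt}.
$$

Thus, under (2), a posterior draw misses the oracle estimate essentially only by as much as it fits the data better than the truth. Let $h^2=\int(f^{1/2}-f_0^{1/2})^2d\xi$ and $x_+=\max(x,0)$.

**Theorem 1.** *Suppose (2) holds. The following are equivalent:*

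*(a) $L(f)_+$ vanishes;*

*(b) $P_n|\log(f_S/f_{0,S})|$ vanishes for every set $S$ of coordinates;*

*(c) $h$ vanishes, and for each $\epsilon>0$ there is $M<\infty$ such that $\Pi_n[P_n\{\log(f/f_0)-M\}_+>\epsilon]\to0$ almost surely.*

*They imply (1) for every choice of $Y,X,Z$. They hold whenever $\lambda<1$, and whenever the single class $\{\log(f_0/f):f\in\mathcal F\}$ is $P_0$-Glivenko–Cantelli.*

*Conversely, if $W=(Y,X,Z)$ and both $L_{YZ}(f)_+$ and $L_{XZ}(f)_+$ vanish, then (1) implies (a)–(c).*

The theorem contains Theorems 1 and 2 of Kunihama & Dunson (2016), with all their conditions on margins deleted. If instead those conditions are kept, (a) is the necessary and sufficient replacement for their condition on the joint density. When $\lambda<1$, Kullback–Leibler support alone gives (1).

The second part of (c) follows from the strong law if $\mathcal F$ has an upper envelope $F$ with $P_0\log_+(F/f_0)<\infty$. For such models satisfying (2), any Hellinger consistency theorem yields (1), with no lower bound on the densities.

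The implication from (a) to Hellinger consistency is known (Bariletto & Walker, 2025, proof of Theorem 1). The change of measure in our proof goes back to Schwartz (1965) and Barron (1988); see also Kleijn (2021).

For the ordinary posterior, some condition beyond support is needed. The next result adapts the example of Barron et al. (1999).

**Proposition 1.** *Let $\lambda=1$. There are a prior and a density $f_0$ in its Kullback–Leibler support such that $\zeta_0=0$, every $f\in\mathcal F$ has the true $(Y,Z)$ and $(X,Z)$ margins, and $\Pi_n\{\zeta(f,P_n)=L(f)=\log2\}\to1$ almost surely.*

In particular, the coefficient of $L(f)$ in Lemma 1 cannot be reduced.

### 2.4. Rates and variable selection

Consider $N$ triples $(Y,X,Z)$, with the quantities of §2.1 indexed by $j=1,\ldots,N$. In variable selection, the $j$th triple consists of the response, the $j$th predictor and the remaining predictors. Let

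$$
b_j=-\log P_0\exp(-\psi_{f_0,j}/2).
$$

This is the Bhattacharyya distance between the law of the triple and its conditionally independent version, so $b_j>0$ exactly under conditional dependence. In the next theorem the sample space, $f_0$, $\Pi$ and $N$ may all change with $n$.

**Theorem 2.** *Suppose $n\delta_n\to\infty$, $\log N\le n\delta_n$ and $\mathrm{pr}(I_n<e^{-n\delta_n})\to0$. If $\lambda<1$, put $\rho_n=\delta_n$. If $\lambda=1$, put $\rho_n=\delta_n\log n$ and suppose also that, for some $c>0$,*

$$
\Pi_n\{h^2\le c\delta_n,\ \max_{i\le n}f(w_i)/f_0(w_i)\le n^c\}\to1\quad\text{in probability}.\tag{3}
$$

*Then, for some constant $C$,*

$$
\Pi_n\Big\{\max_{j\le N}|\zeta_j(f,P_n)-\hat\zeta_{n,j}|>C\rho_n\Big\}\to0\quad\text{in probability}.\tag{4}
$$

*Suppose further that $\tau_n/\rho_n\to\infty$ and that every nonzero $b_j$ is at least $2\tau_n$. Then, with probability tending to one, the rule $\Pi_n\{\zeta_j(f,P_n)>\tau_n\}>0.95$ selects exactly the conditionally dependent triples.*

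The condition on $I_n$ holds with $\delta_n=3\epsilon_n^2$ under the usual prior mass condition

$$
\Pi\{KL(f_0,f)\le\epsilon_n^2,\ P_0\log^2(f_0/f)\le\epsilon_n^2\}\ge e^{-n\epsilon_n^2},
$$

by Jensen's and Chebyshev's inequalities (Ghosal et al., 2000, Lemma 8.1). The error in (4) is therefore the square of the density estimation rate, up to a logarithm. Under conditional independence $\hat\zeta_{n,j}=0$, so the posterior contracts to zero at this squared rate.

The bound on the maximum in (3) is mild. On $\mathbb R^d$ it holds, for a larger $c$, if $f_0$ is fixed with a moment of positive order and $\Pi(\|f\|_\infty>n^c)\le e^{-2n\delta_n}$.

The selection rule uses a positive threshold. We make no claim about false selections under the zero threshold of Kunihama & Dunson. Theorem 2 does settle the behaviour of their credible intervals when the density rate is fast enough.

**Corollary 1.** *Under the conditions for (4), let $N=1$, let $f_0$ be fixed with $0<v_0=\mathrm{var}_{P_0}(\psi_{f_0})<\infty$, and let $\rho_n=o(n^{-1/2})$. Any posterior quantile $q_n$ of $\zeta(f,P_n)$, of fixed level in $(0,1)$, satisfies $n^{1/2}(q_n-\zeta_0)\to N(0,v_0)$ in distribution. However, equal-tailed credible intervals of fixed level have coverage tending to zero.*

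*Let $\tilde P_n$ put uniform Dirichlet weights on the observations, independently of $f$. The conditional law of $n^{1/2}\{\zeta(f,\tilde P_n)-\hat\zeta_n\}$ converges weakly, in probability, to $N(0,v_0)$. Equal-tailed intervals for $\zeta(f,\tilde P_n)$ thus have asymptotically correct coverage.*

The use of $\tilde P_n$ is the one-step correction of Yiu et al. (2023), here justified without their empirical process assumptions.

## 3. Application to Dirichlet process mixtures

Let $\lambda=1$ and $f=\int k_\theta\,dQ(\theta)$, where each $k_\theta$ is a density. Given hyperparameters $(\alpha,\eta)$, let $Q$ be a Dirichlet process with precision $\alpha$ and base distribution $G_\eta$. Assume $E(e^{c\alpha})<\infty$ for some $c>0$.

Our condition on general kernels combines the upper brackets of Barron et al. (1999) with summability in the manner of Walker (2004). It concerns only a single component.

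*Condition 1.* For every $\gamma>0$ there are densities $g_1,g_2,\ldots$, a measurable map $J$ into the positive integers and $a>0$ such that $k_\theta\le e^\gamma g_{J(\theta)}$ for all $\theta$, and $\sup_\eta\int J^a\,dG_\eta<\infty$.

For normal kernels on $\mathbb R^d$, write $\theta=(\nu,\Sigma)$ for the mean and covariance matrix.

*Condition 2.* (i) For some $a>0$, $\sup_\eta\int(\|\nu\|+\|\Sigma\|+\|\Sigma^{-1}\|)^a\,dG_\eta<\infty$.

(ii) The support of each $G_\eta$ contains $(\nu,s^2I)$ for all $\nu\in\mathbb R^d$ and $s>0$.

(iii) For each $\eta$ there is $a'>2$ such that $B(r)=\{\|\nu\|\le r,\ r^2I\le\Sigma\le r^{a'}I\}$ satisfies $G_\eta\{B(r)\}\ge r^{-a'}$ for all large $r$.

**Theorem 3.** *(i) Under Condition 1, statements (a)–(c) hold at every $f_0$ satisfying (2). In particular, Kullback–Leibler support implies (1).*

*(ii) For normal kernels under Condition 2, let $f_0$ be any Lebesgue density with*

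$$
P_0\log(1+\|w\|)<\infty,\qquad P_0\log_+f_0<\infty .\tag{5}
$$

*Then (2) and (a)–(c) hold, and for every choice of $Y,X,Z$ we have $\zeta_0<\infty$ and (1).*

Part (ii) requires no smoothness, positivity or boundedness of $f_0$, and does not assume Kullback–Leibler support. Bariletto & Walker (2025) conjectured that nonparametric mixtures keep $L(f)$ below a finite constant a posteriori. Part (i) confirms this for the present class, with every positive constant.

Theorem 3(ii) is out of reach of the Glivenko–Cantelli approach. By Condition 2(ii), the prior gives positive probability to mixtures with a narrow component at each observation. Hence $\sup_{\mathcal F}L(f)=\infty$ for every $\mathcal F$ of prior probability one, whereas $P_0\log(f/f_0)\le0$.

The simulations of Kunihama & Dunson use the kernel

$$
k_\theta(y,x)=\phi_\sigma\Big(y-\beta_0-\sum_{j=1}^p\beta_jx_j\Big)\prod_{j=1}^p\phi_{\tau_j}(x_j-\mu_j),\tag{6}
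$$

where $\phi_\sigma$ is the $N(0,\sigma^2)$ density. Given $\eta=p_0<1$, the parameters are independent. The $\mu_j$ are standard normal, $\sigma^{-2}$ and the $\tau_j^{-2}$ are $\chi^2_3$, and each $\beta_j$ is zero with probability $p_0$ and otherwise standard Cauchy. There is a gamma prior on $\alpha$ and a beta prior on $p_0$. We consider this model without their computational truncation or preliminary standardization of the data.

**Proposition 2.** *This prior satisfies Condition 2, so (1) holds under (5), whether $\alpha$ and $p_0$ are random or fixed.*

*Now fix $\alpha$ and $p_0$, and take $p=1$. Let $X$ be uniform on $[1,2]$ and $Y=\exp(1/U)$, with $U$ uniform on $(0,1)$ and independent of $X$. Then $f_0$ is bounded, $\zeta_0=0$, and $P_0\{\log(1+\|w\|)\}^s<\infty$ for every $0<s<1$. Nevertheless, with positive probability,*

$$
\limsup_{n\to\infty}\Pi_n\{\zeta(f,P_n)>1\}>0 .
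$$

The power of the logarithm in the moment condition of (5) is therefore sharp. In the example, the model explains one extreme response by a steep regression line, which creates spurious dependence.

## Appendix

Constants $c,C>0$ may change from line to line.

### Proof of Lemma 1

Call an event depending on $f$ and the data *$t$-rare* if $E_0\{I_n\Pi_n(\cdot)\}\le e^{-\lambda nt}$. Suppose $u=u(f,w)\ge0$ is measurable and $\int uf\,d\xi\le1$ for every $f$. Then $\{P_n\log u>t\}$ is $t$-rare. Indeed, $E_0\{R_n\prod_iu(f,w_i)\}\le1$, so Fubini's theorem and Jensen's inequality give

$$
E_0\int1(P_n\log u>t)R_n^\lambda\,d\Pi\le e^{-\lambda nt}\int E_0\Big\{R_n\prod_iu(f,w_i)\Big\}^\lambda d\Pi\le e^{-\lambda nt}.\tag{A1}
$$

For each $f$, the set where some $f_S$ is zero or infinite has probability zero under $f$. Hence, almost surely, all $f_S(w_i)$ and $f_{0,S}(w_i)$ are positive and finite for $\Pi_n$-almost every $f$. Undefined ratios may therefore be set to zero.

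For $S\subset T$, take $u=f_{0,T}f_S/(f_{0,S}f_T)$. Then $\int uf\,d\xi\le\int(f_{0,T}/f_{0,S})f_S\,d\xi_T\le1$, where $\xi_T$ is the product measure on the coordinates in $T$. Thus, outside a $t$-rare event,

$$
L_S\le L_T+t.\tag{A2}
$$

Now

$$
\Delta=\zeta(f,P_n)-\hat\zeta_n=L_{YXZ}+L_Z-L_{YZ}-L_{XZ}.
$$

The three inequalities $L_{YXZ}\le L+t$, $L_Z\le L_{YZ}+t$ and $0\le L_{XZ}+t$ give $\Delta\le L+3t$. The three inequalities $L_{YZ}\le L_{YXZ}+t$, $0\le L_Z+t$ and $L_{XZ}\le L+t$ give $\Delta\ge-L-3t$. All six are instances of (A2). ∎

### Proof of Theorem 1

We draw three more consequences from (A1). Taking $u=(1+f_{0,S}/f_S)/2$ shows that, outside a $t$-rare event,

$$
P_n\log\cosh\{\tfrac12\log(f_S/f_{0,S})\}\le L_S/2+t.\tag{A3}
$$

Taking $u=e^{h^2/2}(f_0/f)^{1/2}$, for which $\int uf\,d\xi=e^{h^2/2}(1-h^2/2)\le1$, gives likewise

$$
h^2\le L+2t.\tag{A4}
$$

Next let $r=f/f_0\in[0,\infty]$. Considering $r\le4$ and $r>4$ separately,

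$$
(f-f_0)\{\min(r,4)-1\}\le9(f^{1/2}-f_0^{1/2})^2 .
$$

Since $\int f_0\min(r,4)\,d\xi\le1$, we get $\int f\min(r,4)\,d\xi\le1+9h^2$. Also $\int_{r>4}f\,d\xi\le4h^2$. So (A1) applies to $u=e^{-9h^2}\min(r,4)$ and to $u=\exp\{1(r>4)-9h^2\}$. For $M\ge0$,

$$
\log r\le\log\min(r,4)+M\,1(r>4)+(\log r-M)_+ .
$$

Hence, outside two $t$-rare events,

$$
L\le(1+M)(9h^2+t)+P_n\{\log(f/f_0)-M\}_+.\tag{A5}
$$

For fixed $t$, a sequence of $t$-rare events satisfies $I_n\Pi_n(\cdot)\le e^{-\lambda nt/2}$ eventually, almost surely, by Markov's inequality and the Borel–Cantelli lemma. By (2), its posterior probability tends to zero. We may therefore use Lemma 1 and (A2)–(A5) with $t$ arbitrarily small.

Assume (a). By (A2), the left side of (A3) vanishes. As $\log\cosh$ is even and convex, Jensen's inequality gives (b). Clearly (b) implies (a). Together with (A4), these imply (c) with $M=0$. By (A5), (c) implies (a). Lemma 1, (a) and the convergence of $\hat\zeta_n$ give (1).

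If $\lambda<1$, then $R_n^\lambda\le e^{-(1-\lambda)nt}R_n$ on $\{L>t\}$, so

$$
E_0\{I_n\Pi_n(L>t)\}\le e^{-(1-\lambda)nt},\tag{A6}
$$

and (a) follows as above. Under the Glivenko–Cantelli condition, $P_0\log(f/f_0)\le0$ gives $\sup_{\mathcal F}L\le o(1)$ almost surely, and hence (a).

For the converse, (A2) gives $L=\Delta+L_{YZ}+L_{XZ}-L_Z\le\Delta+L_{YZ}+L_{XZ}+t$ outside a $t$-rare event. Under (1), $\Delta$ vanishes, and (a) follows. ∎

### Proof of Proposition 1

Let $Z$ be constant, $X$ uniform on $[0,1)$, and $Y$ an independent fair sign. Densities $f=\{1+yg(x)\}/2$ with $|g|\le1$ and $\int g=0$ have the true margins, so $\zeta(f,P_n)=L(f)$. Let $s$ have period one and equal $1$ on $[0,1/2)$ and $-1$ on $[1/2,1)$.

With prior probability one half, take $g=us$, where $u$ has density proportional to $e^{-1/u}$ on $(0,1/2)$. This ensures Kullback–Leibler support. Otherwise draw an integer $K\ge1$ with probability proportional to $K^{-2}$, and set $g(x)=e_{\lfloor Kx\rfloor}s(Kx)$ with independent fair signs $e_0,\ldots,e_{K-1}$. In this second part, every density with positive likelihood has $L=\log2$.

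By the Borel–Cantelli lemma, all gaps between $x_1,\ldots,x_n$ eventually exceed $n^{-4}$. For $K\ge n^4$, the average of $R_n$ over the signs is then one. The second part thus contributes at least $cn^{-4}$ to $I_n$.

In the first part, with $T_n=\sum_iy_is(x_i)$, the law of the iterated logarithm gives eventually

$$
R_n\le e^{uT_n-nu^2/4}\le e^{2T_n^2/n-nu^2/8}\le(\log n)^6e^{-nu^2/8}.
$$

Splitting at $u=n^{-1/3}$ bounds its contribution by $C(\log n)^6\exp(-n^{1/3}/8)=o(n^{-4})$. ∎

### Proof of Theorem 2

Take $t=3\delta_n/\lambda$. A union of $6N+2$ events, each $t$-rare, has expected posterior probability at most

$$
\mathrm{pr}(I_n<e^{-n\delta_n})+(6N+2)e^{-2n\delta_n}\to0 .
$$

By Lemma 1 it remains to show that $\Pi_n(L>C\rho_n)\to0$ in probability. If $\lambda<1$, apply (A6) at level $2\delta_n/(1-\lambda)$. If $\lambda=1$, apply (A5) with $M=c\log n$ and use (3). This proves (4).

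If $b_j=0$, then $\hat\zeta_{n,j}=0$ almost surely. Otherwise, Markov's inequality gives $\mathrm{pr}(\hat\zeta_{n,j}\le2\tau_n)\le e^{n\tau_n-nb_j}\le e^{-n\tau_n}$. Since $Ne^{-n\tau_n}\to0$ and $C\rho_n<\tau_n$ eventually, the selection statement follows from (4). ∎

### Proof of Corollary 1

By (4), each fixed quantile is within $C\rho_n=o(n^{-1/2})$ of $\hat\zeta_n$ with probability tending to one. The first two claims follow from the central limit theorem for $\hat\zeta_n$.

Put $v=\log(f_S/f_{0,S})$ and $a=\log\cosh(v/2)\ge0$, so that $v^2\le C(a+a^2)$. By (A2), (A3) and the preceding proof, $P_na\le C\rho_n$ with posterior probability tending to one in probability. On that event,

$$
P_nv^2\le C\{P_na+n(P_na)^2\}\le C(\rho_n+n\rho_n^2)\to0 .
$$

Applying this to the four margins shows that $P_n(\psi_f-\psi_{f_0})^2\to0$ in the same sense.

Given $f$ and the data, $n^{1/2}(\tilde P_n-P_n)g$ has mean zero and variance at most $P_ng^2$. With (4), it follows that $n^{1/2}\{\zeta(f,\tilde P_n)-\hat\zeta_n\}$ differs from $n^{1/2}(\tilde P_n-P_n)\psi_{f_0}$ by a term tending to zero in probability. For a fixed $g\in L_2(P_0)$, the conditional law of $n^{1/2}(\tilde P_n-P_n)g$ converges to $N\{0,\mathrm{var}_{P_0}(g)\}$ (Præstgaard & Wellner, 1993). This gives the last claims. ∎

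### Proof of Theorem 3(i)

Fix $\gamma>0$, and take $J$, $a$ and the $g_j$ from Condition 1. We bound the likelihood by counting the probable allocations of observations to the $g_j$.

*Step 1: complex allocations are improbable.* Draw $Q$ from the prior and $\theta_1,\ldots,\theta_n$ independently from $Q$. Equivalently, given $(\alpha,\eta)$, draw a Chinese restaurant partition and attach independent draws from $G_\eta$ to its blocks. Let there be $K$ blocks, with sizes $n_l$ and values $J_l$ of $J$. Put $\Lambda=\sum_{l\le K}\log(6n_l^2J_l^2)$. We claim that, for large $n$,

$$
\mathrm{pr}(\Lambda>2\gamma n)\le e^{-cn}.\tag{A7}
$$

Given $\alpha$, $K$ is a sum of independent Bernoulli variables with total mean at most $1+\alpha\log(1+n/\alpha)$, a bound that increases with $\alpha$. For $b>0$, choose $b'>0$ with $b'\log(1+1/b')<b/4$. On $\{\alpha\le b'n\}$ we have $E(e^K\mid\alpha)\le e^{2+bn/2}$. As $\alpha$ has an exponential moment, $\mathrm{pr}(K>bn)$ is exponentially small for every $b>0$.

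For $x\ge1$ we have $\log(6x^2)\le\gamma x/2+C_\gamma$. So $\sum_l\log(6n_l^2)\le\gamma n$ when $K\le bn$ and $b$ is small. Conditioning on the partition and hyperparameters, Markov's inequality gives

$$
\mathrm{pr}\Big(2\sum_l\log J_l>\gamma n,\ K\le bn\Big)\le e^{-a\gamma n/2}\Big(\sup_\eta\int J^a\,dG_\eta\Big)^{bn}.
$$

Taking $b$ small proves (A7).

*Step 2: counting.* The sum of $e^{-\Lambda}$ over all finite nonempty lists of pairs of positive integers is $\sum_{K\ge1}(\pi^4/216)^K<1$. Thus at most $e^{2\gamma n}$ lists have $\Lambda\le2\gamma n$. Let $\mathcal T_n$ be the set of distributions $\sum_l(n_l/n)\delta_{J_l}$ arising from such lists with $\sum_ln_l=n$. Then $|\mathcal T_n|\le e^{2\gamma n}$.

*Step 3: the likelihood.* With $A_j=\{\theta:J(\theta)=j\}$, write

$$
\prod_if(w_i)=\sum_{j_1,\ldots,j_n}\prod_i\int_{A_{j_i}}k_\theta(w_i)\,dQ(\theta)=U+V,
$$

where $U$ collects the sequences whose empirical distribution is in $\mathcal T_n$. By (A7), $\iint V\,d\xi^n\,d\Pi\le e^{-cn}$.

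If $(j_1,\ldots,j_n)$ has empirical distribution $q$, then $\prod_iQ(A_{j_i})\le\prod_iq(j_i)$, because $q$ maximizes the multinomial likelihood. Consequently

$$
U\le\bar U=e^{\gamma n}\sum_{q\in\mathcal T_n}\prod_i\sum_jq(j)g_j(w_i).
$$

The function $\bar U$ does not depend on $Q$, and $\int\bar U\,d\xi^n\le e^{3\gamma n}$. By Markov's inequality and the Borel–Cantelli lemma, almost surely for large $n$,

$$
\bar U\le e^{4\gamma n}\prod_if_0(w_i),\qquad\int V\,d\Pi\le e^{-cn/2}\prod_if_0(w_i).
$$

On $\{L>5\gamma\}$ we then have $U\le\frac12\prod_if(w_i)$, so $\prod_if(w_i)\le2V$. Therefore $\Pi_n(L>5\gamma)\le2e^{-cn/2}/I_n\to0$ by (2). This is (a), and Theorem 1 applies. ∎

### Proof of Theorem 3(ii)

*Step 1: Condition 1 holds.* Fix $v\in(0,1)$. For each integer $r\ge1$, partition $\{\|\nu\|\le r,\ r^{-1}I\le\Sigma\le rI\}$ into at most $(Cr^2/v)^{d^2+d}$ Borel cells, within which means and covariance matrices differ by at most $v/r$ in Euclidean and operator norm. Choose a point $(\nu',\Sigma')$ in each cell.

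Write $\|x\|_\Sigma^2=x^{\mathrm T}\Sigma^{-1}x$. For $(\nu,\Sigma)$ in the cell, $(1+v)^{-1}\Sigma'\le\Sigma\le(1+v)\Sigma'$ and $\|\nu-\nu'\|^2_{\Sigma'}\le v^2$. Hence

$$
\|w-\nu'\|_{\Sigma'}^2\le(1+v)\|w-\nu\|_{\Sigma'}^2+(1+1/v)v^2\le(1+v)^2(\|w-\nu\|_\Sigma^2+v).
$$

Comparing determinants, $k_\theta$ is at most $e^{v/2}(1+v)^{3d/2}\le e^{2dv}$ times the $N\{\nu',(1+v)^2\Sigma'\}$ density.

List the cells in increasing order of $r$, and let $J(\theta)$ index the first cell containing $\theta$. Then

$$
J(\theta)\le C_v(1+\|\nu\|+\|\Sigma\|+\|\Sigma^{-1}\|)^{2d^2+2d+1}.
$$

Taking $2dv\le\gamma$ and using Condition 2(i) gives Condition 1.

*Step 2: (2) holds.* It suffices to treat fixed $(\alpha,\eta)$. Indeed, if $e^{n\epsilon}I_n\to\infty$ almost surely for each fixed value, Fubini's theorem and Fatou's lemma give the same for the mixture. Write $Q=\sum_l\pi_l\delta_{\theta_l}$ in stick-breaking form, with $\pi_l=V_l\prod_{m<l}(1-V_m)$ and independent $V_l\sim\mathrm{Be}(1,\alpha)$. A fixed number of components will approximate $f_0$, and a slowly growing number will cover its tails.

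Take $r_0\ge2$ large enough for Condition 2(iii), and put $r_j=r_0^{2^j}$. Let $j(w)$ be the least $j\ge1$ with $\|w\|\le r_j$, and define

$$
b(w)=3^{-j(w)}(2\pi)^{-d/2}e^{-2}\,r_{j(w)}^{-a'd/2}.
$$

Then $3^{-j(w)}k_\theta(w)\ge b(w)$ for $\theta\in B(r_{j(w)})$. Since $r_{j(w)}\le\max(r_1,\|w\|^2)$, we have $|\log b(w)|\le C\{1+\log(1+\|w\|)\}$. By (5), $P_0\log_+(f_0/b)<\infty$.

Fix $v\in(0,1/4)$. For nonnegative integrable $g$, put

$$
\Psi(g)=P_0\log_+\frac{f_0}{g+vb}.
$$

By dominated convergence, $\Psi$ is continuous in $L_1$. Also $\Psi\{(1-2v)f_0\}\le-\log(1-2v)<3v$. Finite mixtures of spherical normal densities are $L_1$-dense among densities, and $\theta\mapsto k_\theta$ is $L_1$-continuous. By Condition 2(ii), there is therefore an integer $m$ such that, with $g=\sum_{l\le m}\pi_lk_{\theta_l}$, the event

$$
A=\Big\{\sum_{l\le m}\pi_l<1-v,\ \Psi(g)<3v\Big\}
$$

has positive prior probability.

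For given data, let $j_n=\max_{i\le n}j(w_i)$ and

$$
A_n=\{V_{m+j}\in[1/3,2/3],\ \theta_{m+j}\in B(r_j)\ \text{ for }j=1,\ldots,j_n\}.
$$

This event is independent of the first $m$ weights and atoms. Moreover,

$$
-\log\Pi(A_n)\le Cj_n+a'\sum_{j\le j_n}\log r_j\le C\log r_{j_n}=o(n)
$$

almost surely, because (5) implies $\max_{i\le n}\log(1+\|w_i\|)=o(n)$.

On $A\cap A_n$ we have $\pi_{m+j}\ge v3^{-j}$ for $j\le j_n$, so $f(w_i)\ge g(w_i)+vb(w_i)$ for all $i\le n$. By Jensen's inequality,

$$
\frac{\log I_n}n\ge\frac{\log\{\Pi(A)\Pi(A_n)\}}n-P_n\int\log_+\frac{f_0}{g+vb}\,d\Pi(\cdot\mid A).
$$

By the strong law, the lower limit is at least $-3v$. Letting $v\to0$ along a sequence proves (2).

*Step 3: $\zeta_0$ is finite.* Let $q$ be the product of $d$ standard Cauchy densities. By (5), $KL(f_0,q)<\infty$, so $KL(f_{0,S},q_S)<\infty$ for every $S$. Thus $\log(f_{0,S}/q_S)$ is $P_0$-integrable, as is $\log q_S$. Hence each $\log f_{0,S}$ is integrable and $\zeta_0<\infty$. Part (i) completes the proof. ∎

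### Proof of Proposition 2

The kernel (6) is normal in dimension $d=p+1$. Its covariance matrix is $T\,\mathrm{diag}(\sigma^2,\tau_1^2,\ldots,\tau_p^2)\,T^{\mathrm T}$, where $T$ is unit triangular and $\|T\|,\|T^{-1}\|\le1+\|\beta\|$. So $\|\nu\|+\|\Sigma\|+\|\Sigma^{-1}\|$ is bounded by a polynomial in $|\beta_j|$, $|\mu_j|$, $\sigma^{\pm2}$ and $\tau_j^{\pm2}$. These variables have moments of order $1/2$ bounded uniformly in $p_0$, which gives Condition 2(i).

Zero slopes give Condition 2(ii). The event that all $|\beta_j|,|\mu_j|\le1$ and all $d$ variances lie in $[r^3,2r^3]$ has probability at least $cr^{-9d/2}$. This gives Condition 2(iii) with $a'=5d$.

We turn to the example, where $\mathrm{pr}(\log Y>t)=1/t$ for $t\ge1$. The stated properties of $f_0$ are immediate. Write $G$ for the base distribution.

*Step 1: extreme observations.* The independent events $E_n=\{\log y_n>n\log n\log\log n\}$ have probabilities with infinite sum. Truncating each $\log y_i$ at $4n$ and using Markov's inequality shows that $F_n=\{\sum_{i<n}\log y_i\le Cn\log n\}$ has probability at least $1/2$ for large $C$. Also, $F_n$ is independent of $(E_n,E_{n+1},\ldots)$.

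Decomposing according to the last $E_n$ to occur in a finite range of indices gives $\mathrm{pr}\{\bigcup(E_n\cap F_n)\}\ge\mathrm{pr}(\bigcup E_n)/2$ over that range. So $E_n\cap F_n$ occurs infinitely often with probability at least $1/2$. We work along these $n$ and put $r=y_n$. Then $e^{O(n\log n)}=r^{o(1)}$, and $y_i=r^{o(1)}$ uniformly in $i<n$.

*Step 2: preliminary bounds.* The function $\kappa(\theta)=1+\sigma^{-2}+\tau_1^{-2}$ bounds $k_\theta$ and both its margins. Thus $M=\int\kappa\,dQ\ge1$ bounds $f$ and its margins. Under the prior, for $k\ge1$,

$$
E(M^k)\le\int\kappa^k\,dG\le(Ck)^k.\tag{A8}
$$

Let $m_n$ be the marginal likelihood of the first $n$ observations. Under the prior predictive law, $y$ given $x$ is the sum of a scaled $t_3$ variable and an independent variable that is either zero or Cauchy. Hence $\int k_\theta(y,x)\,dG\asymp y^{-2}$ uniformly for $y\ge e$ and $x\in[1,2]$. The partition into singletons has prior probability $e^{-O(n\log n)}$, so $m_{n-1}\ge r^{-o(1)}$.

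*Step 3: observation $n$ forms its own block.* Partitions in which $n$ is a singleton contribute

$$
\frac{\alpha}{\alpha+n-1}\,m_{n-1}\int k_\theta(w_n)\,dG\ge r^{-2-o(1)}
$$

to $m_n$. For $i<n$, let $H_i$ be the set of $\theta$ for which either $\sigma>r^{3/4}$, or the regression residuals at both $w_i$ and $w_n$ are at most $r^{4/5}$ in absolute value.

For large $n$, the second alternative forces $|\beta_1|\ge r/2$ and $|\beta_0|\ge r/4$. Given $\beta_1$, it also confines $\beta_0$ to an interval of length $2r^{4/5}$. Therefore $G(H_i)\le C(r^{-9/4}+r^{-11/5})$. Outside $H_i$,

$$
k_\theta(w_i)k_\theta(w_n)\le\kappa(\theta)^2\exp(-r^{1/10}/2).
$$

Bound all other kernel factors by $\kappa$. Each latent parameter has marginal law $G$, so Hölder's inequality and (A8) show that the remaining partitions contribute at most

$$
\sum_{i<n}\{G(H_i)^{21/22}+\exp(-r^{1/10}/2)\}\Big(\int\kappa^{22n}\,dG\Big)^{1/22}\le r^{-2.1+o(1)}.
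$$

Thus $n$ is a singleton with posterior probability tending to one.

*Step 4: the resulting information.* Given that $n$ is a singleton, conjugacy of the Dirichlet process gives $f=(1-B)f'+Bk_{\theta^*}$. Here $f'\sim\Pi_{n-1}$, $B\sim\mathrm{Be}(1,\alpha+n-1)$, and $\theta^*$ has law proportional to $k_\theta(w_n)G(d\theta)$. These three are independent. The set

$$
H=\{\sigma,\tau_1,\mu_1\in[1,2],\ |\beta_0|\le1,\ |r-\beta_0-\beta_1x_n|\le1\}
$$

has $G(H)\ge cr^{-2}$, and $k_\theta(w_n)\ge c$ on it. So $\theta^*\in H$ with probability bounded away from zero. On $H$, we have $\kappa\le3$ and the $y$-margin of $k_\theta$ is at most $C/r$. If $M'$ is the value of $M$ for $f'$, then $\theta^*\in H$ implies

$$
e^{n\zeta(f,P_n)}\ge\frac{cB(1-B)^{n-1}\prod_{i<n}f'(w_i)}{(3M')^{2n}\{f'_Y(r)+C/r\}}.\tag{A9}
$$

With probability tending to one, $B(1-B)^{n-1}\ge n^{-2}$. By Bayes' formula, $\prod_{i<n}f'(w_i)\ge m_{n-1}/n$ with probability at least $1-1/n$.

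The prior predictive law of $Y$ is a scale mixture of centred normals, so $E\{f_Y(r)\}\le1/r$ under the prior. By (A8) and the Cauchy–Schwarz inequality,

$$
\int M^{2n}\,d\Pi_{n-1}\le\frac{E(M^{3n})}{m_{n-1}}\le r^{o(1)},\qquad
\int f_Y(r)\,d\Pi_{n-1}\le\frac{E\{f_Y(r)^{1/2}M^n\}}{m_{n-1}}\le r^{-1/2+o(1)}.
$$

By Markov's inequality, $(M')^{2n}$ and $f'_Y(r)$ are at most $n$ times these bounds, with probability tending to one. Then (A9) gives $n\zeta(f,P_n)\ge\{1/2-o(1)\}\log r$ with posterior probability bounded away from zero. Since $n^{-1}\log r\to\infty$, the result follows. ∎
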